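# The Cost of a Uniform Backlog in the Dynamic Traveling Repairman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and van Ryzin derived their first heavy traffic lower bound for the dynamic traveling repairman problem (DTRP) by treating the demand locations at a service completion as independent and uniform. We determine the cost of having this property. The region is a square, the service time distribution is fixed with finite variance, and the load $\rho$ tends to one.

Suppose the server and the waiting demands together form a uniform sample, up to a vanishing error in total variation. Then the least possible system time has order $(1-\rho)^{-2}\log\frac1{1-\rho}$, rather than $(1-\rho)^{-2}$. We prove a lower bound and construct a policy, based on optimal transport, whose ratio to the bound tends to one.

If only the waiting demands must be uniform, up to any fixed error less than one, we prove a lower bound of order $(1-\rho)^{-2}(\log\frac1{1-\rho})^{1/2}$. Finally, we disprove the conjecture that the nearest neighbor inequality for uniform samples holds for all stable policies.

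**Key words.** Dynamic routing, repairman problem, heavy traffic, optimal matching, geometrical probability.

## Introduction

Few approximations in the study of mobile servers are more convenient than the square root law. One regards the $N$ waiting demands as a uniform sample and concludes that the next trip has length of order $1/\sqrt N$. But the waiting demands are the ones the server has chosen to leave behind, so uniform arrivals need not produce a uniform backlog. We ask whether an efficient server can keep its backlog uniform at all.

The question arises in the working paper in which Bertsimas and van Ryzin [5] introduced the DTRP. Demands arrive at rate $\lambda$ in a unit square, on-site service takes a fraction $\rho$ of the server's time, and the mean system time $T$ is to be minimized. Their bound $T\ge\lambda/(4(1-\rho)^2)$ rests on the inequality

$$E[d^*\mid N]\ge\frac1{2\sqrt N},\tag{1}$$

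where $d^*$ is the distance from the server to the closest waiting demand. They justify (1), which is their (18), for policies that keep the locations independent and uniform. They conjecture it for every stable policy. Their examples of uniform policies ignore locations, and are therefore unstable for $\rho$ near one.

Let $w_n$ be the expected cost of transporting the uniform distribution to $n$ random points, and put

$$n^*=\min\{n:\lambda w_n\le1-\rho\}.\tag{2}$$

This number has order $\lambda^2(1-\rho)^{-2}\log\frac1{1-\rho}$. Our results concern steady states at completion epochs. In the first three, the service time distribution is fixed and $\rho\to1$.

1. If the server and the backlog are jointly within total variation distance $\delta$ of a uniform sample, then $\lambda T\ge(1-C\delta^{1/3}-o(1))n^*$, with $C$ absolute. Thus, under the hypothesis from which it was derived, the bound of [5] can be raised by a logarithmic factor.
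2. For every $\delta>0$, some such policy has $\lambda T\le(1+o(1))n^*$. The first bound is therefore sharp as $\delta\to0$, including its constant.
3. If the backlog alone is within a fixed distance $\delta<1$ of a uniform sample, then $T\ge c(\delta)\lambda(1-\rho)^{-2}(\log\frac1{1-\rho})^{1/2}$. Here the server's position may depend on the backlog in any way. We do not know whether this order is attained.
4. At every load $\rho<1$, some stable policy violates (1).

Later work on the DTRP avoided the uniformity hypothesis. Bertsimas and van Ryzin [6], [7] proved lower bounds of order $(1-\rho)^{-2}$ without it. For subsequent work on the constant, see Xu [16] and the survey [8]. Cachon, Cetin and Yu [9] determine how the order changes when demands can be served from a distance. No bound for unrestricted policies can exceed the order $(1-\rho)^{-2}$, since the policies of [5] attain it. We know of no earlier bound that separates uniform policies from the others.

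The logarithm in (2) comes from the matching theorem of Ajtai, Komlós and Tusnády [1]. The routing step of our policy is borrowed from the online matching algorithm of Holden, Peres and Zhai [11], who observe that a fair allocation leaves the unmatched points uniform. Gupta et al. [10] use a related idea. In those papers each request is a fresh random point, whereas here it is the point removed last.

Our first lower bound uses heat kernel smoothing as in Ambrosio, Stra and Trevisan [2], and Gaussian approximation as in Armegioiu et al. [3]. The second combines the counting of approximating polygons, as in Leighton and Shor [15], with the principle that a short curve is nearly straight at most scales (Jones [13]).

Section 1 collects the results we quote, and Section 2 defines the classes of policies. The lower bounds are derived in Section 3. Section 4 presents the optimal uniform policy and the counterexample to (1), and Section 5 lists what remains open.

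## 1 Background from Probability and Queueing

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter. We write $U_n$ for a set of $n$ independent uniform points in $\mathcal A=[0,1]^2$.

### Optimal Matching

For a finite nonempty $S\subset\mathcal A$, let $W(S)$ be the minimum of $E|x-y|$ over couplings in which $x$ is uniform on $\mathcal A$ and $y$ is uniform on $S$. By Kantorovich–Rubinstein duality,

$$W(S)=\sup\Big\{\frac1{|S|}\sum_{p\in S}\psi(p):\ \psi\text{ is 1-Lipschitz},\ \int_{\mathcal A}\psi=0\Big\}.\tag{3}$$

Put $w_n=E\,W(U_n)$. Then, as $n\to\infty$,

$$c\sqrt{\frac{\log n}n}\le w_n\le(1+o(1))\sqrt{\frac{\log n}{4\pi n}}.\tag{4}$$

The lower bound follows from the two-sample theorem of [1] and the triangle inequality. For the upper bound, the expected optimal quadratic cost is asymptotic to $\log n/(4\pi n)$ [2, Theorem 1.1], and Cauchy–Schwarz applies.

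### Gaussian Approximation

Let $Y_1,\dots,Y_l$ be i.i.d. centered vectors in $\mathbb R^d$ with $\|Y_i\|\le b$. Zhai [17] proves that they can be coupled with a centered Gaussian vector $G$, having the covariance of $Y_1$, so that

$$\Big(E\big\|l^{-1/2}\textstyle\sum_iY_i-G\big\|^2\Big)^{1/2}\le 5b\sqrt{d/l}\,(1+\log l).\tag{5}$$

### Bernstein's Inequality

If $Y$ is binomial with mean at most $\mu$, then

$$P(|Y-EY|>t)\le2\exp\big(-t^2/(2\mu+t)\big).\tag{6}$$

### Single Server Queues

Consider a first-come first-served (FCFS) queue with stationary ergodic input and load less than one. Its stationary wait is $\sup_{k\ge0}\sum_{j=1}^kY_j$, where $Y_j$ is the service time minus the following interarrival time for the $j$th previous customer. For any i.i.d. $Y_j$ with negative mean and finite variance, Kingman's bound states that

$$E\sup_{k\ge0}\sum_{j=1}^kY_j\le\frac{\operatorname{var}Y_1}{2|EY_1|}.\tag{7}$$

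Both facts are in [4].

We also use Burke's theorem [14]. A stationary $M/M/1$ queue with load $\theta$ has Poisson departures. Its length $R(t)$ satisfies $P(R(t)=r)=(1-\theta)\theta^r$ and is independent of the departures up to time $t$.

## 2 The Model and Its Uniform Policies

Demands arrive in a Poisson stream of rate $\lambda$, at independent uniform locations in $\mathcal A$. On-site service times are i.i.d. and independent of the arrivals, with mean $\bar s>0$ and finite variance. One server moves at unit speed and does not interrupt a service. A policy may randomize and may idle, but it cannot see future arrivals.

The load is $\rho=\lambda\bar s$. In the limit $\rho\to1$ the service time distribution stays fixed. Other squares reduce to the unit square by a change of units.

At the $i$th service completion, let $x_i$ be the location of the server and $S_i$ the set of locations of the demands left behind. Put $N_i=|S_i|$ and $d_i=|x_i-x_{i-1}|$. Sets of locations are counted with multiplicity, and $+$ denotes their union.

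A policy is *stable* if it has a steady state in which $(x_i,S_i)$ is a stationary sequence and the mean system time $T$ is finite. We always work in that steady state. Writing $\bar N=EN_i$ and $\bar d=Ed_i$, we have, as in [5, Section 3.2],

$$\bar N=\lambda T,\qquad\lambda\bar d\le1-\rho.\tag{8}$$

The first relation is Little's law, combined with the fact that departures see the time-average queue length. The second says that travel must fit into the time not spent on site.

Let $Z_i$ be the set of demands arriving between completions $i-1$ and $i$. Then

$$S_i+x_i=S_{i-1}+Z_i,\qquad\text{and hence}\qquad E|Z_i|=1.\tag{9}$$

Define a *reference law* for $(x,S)$ as follows. Draw $N$ from the policy's own distribution of $N_i$. Then draw $x$ and the $N$ points of $S$ independently and uniformly. A stable policy is called

- **$\delta$-uniform** if the law of $(x_i,S_i)$ is within total variation distance $\delta$ of the reference law;
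- **weakly $\delta$-uniform** if the law of $S_i$ is within total variation distance $\delta$ of the reference law of $S$.

The hypothesis as worded in [5] is weak $0$-uniformity. The formula applied there treats the server as one more point of the sample, which is $0$-uniformity.

Let $T_\delta$ and $T_\delta^{\rm weak}$ be the infima of $T$ over the two classes, with $\inf\emptyset=\infty$. From (2) and (4), $n^*\to\infty$ as $\rho\to1$, and

$$c\,\frac{\lambda\log\frac1{1-\rho}}{(1-\rho)^2}\le\frac{n^*}\lambda\le\Big(\frac1{2\pi}+o(1)\Big)\frac{\lambda\log\frac1{1-\rho}}{(1-\rho)^2}.\tag{10}$$

## 3 Lower Bounds for Uniform Policies

### 3.1 A Bound When the Server Is Part of the Sample

We construct a potential, evaluated at the server, which falls on average when a demand is removed at the server's location. Arrivals have almost no effect on its mean, so travel must make up the loss. The maximizer in (3) is the natural candidate. It has to be regularized, however, because the error $\delta$ is far larger than the distances we are estimating.

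#### 3.1.1 A Hilbert Space Form of the Matching Cost

Fix a large $n$. For $k\in\mathbb Z_{\ge0}^2\setminus\{0\}$, let $\phi_k$ be the function $\cos(\pi k_1p_1)\cos(\pi k_2p_2)$ normalized in $L^2(\mathcal A)$, and let $\nu_k=\pi^2|k|^2$. Define vectors in $\ell^2$ by

$$X(p)=\big(\nu_k^{-1/2}e^{-\nu_k/n}\phi_k(p)\big)_k,\qquad X(S)=\sum_{p\in S}X(p).$$

For uniform $p$, the vector $X(p)$ is centered. Since $|\phi_k|\le2$,

$$\|X(p)\|^2\le4\sum_k\nu_k^{-1}e^{-2\nu_k/n}\le C\log n.\tag{11}$$

Let $\mathcal L$ be the set of vectors $h=(\nu_k^{1/2}\int\psi\phi_k)_k$, where $\psi$ ranges over the functions in (3). It is convex, and it is closed by the Arzelà–Ascoli theorem. It lies in the unit ball, because $\|h\|^2=\int|\nabla\psi|^2$.

The function $p\mapsto\langle h,X(p)\rangle$ is obtained by extending $\psi$ to the plane by reflection and convolving with a Gaussian of covariance $(2/n)I$. It is therefore 1-Lipschitz, has integral zero over $\mathcal A$, and differs from $\psi$ by at most $2/\sqrt n$.

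Put $\sigma(u)=\sup_{h\in\mathcal L}\langle h,u\rangle$. This function is 1-Lipschitz and positively homogeneous. By (3),

$$\Big|\frac{\sigma(X(S))}{|S|}-W(S)\Big|\le\frac2{\sqrt n}.\tag{12}$$

We first deduce that, for each fixed $B>1$,

$$w_l=(1+o(1))\,w_n\sqrt{n/l}\quad\text{uniformly for }n/B\le l\le Bn.\tag{13}$$

In this range, (12) gives $\sqrt l\,w_l=E\sigma(X(U_l)/\sqrt l)+O(1)$. The coordinates of $X(U_l)/\sqrt l$ with $\nu_k>n/\log^4n$ have total second moment

$$\sum_{\nu_k>n/\log^4n}\nu_k^{-1}e^{-2\nu_k/n}\le C\log\log n.$$

At most $n/\log^4n$ coordinates remain. By (5) and (11), they are within $o(1)$ in mean square of a Gaussian vector $G$ whose law does not depend on $l$. Hence

$$\sqrt l\,w_l=E\sigma(G)+O\big(\sqrt{\log\log n}\big).$$

Comparing with $l=n$ and using the lower bound in (4) proves (13).

#### 3.1.2 The Potential

Consider a $\delta$-uniform policy with $0<\delta<1$. Set

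$$n=n^*,\qquad\gamma=\delta^{1/3},\qquad M=\lceil\gamma n\rceil,\qquad a=\gamma^2nw_n.$$

Below, $o(1)$ refers to $\rho\to1$ with $\delta$ fixed, and is uniform over policies.

Let $h_S$ be the projection of $X(S)/a$ onto $\mathcal L$. It maximizes $\langle h,X(S)\rangle-\frac a2\|h\|^2$ over $\mathcal L$, so

$$\langle h_S,X(S)\rangle\ge\sigma(X(S))-a/2.\tag{14}$$

Projection onto a closed convex set does not increase distances. Hence (11) and (4) give

$$|\langle h_{S+x}-h_S,X(x)\rangle|\le\frac{\|X(x)\|^2}a\le\frac{Cw_n}{\gamma^2}.\tag{15}$$

To define the potential, we add a random number of fictitious demands and average over them:

$$\Psi(x,S)=\frac1M\sum_{m=M}^{2M-1}E\langle h_{S+U_m},X(x)\rangle.$$

As a function of $x$, each summand is 1-Lipschitz with integral zero, and so is bounded by $\sqrt2$. Adding a uniform point $z$ to $S$ shifts the index $m$ by one. The difference of the sums telescopes, and for every $x$ and $S$,

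$$|E_z\Psi(x,S+z)-\Psi(x,S)|\le3/M.\tag{16}$$

The fall in potential caused by a completion is

$$f(x,S)=\Psi(x,S+x)-\Psi(x,S).$$

By (15), $|f|\le Cw_n/\gamma^2$.

#### 3.1.3 The Balance of Travel and Service

By (9) and the Lipschitz property,

$$\Psi(x_1,S_1+x_1)\le\Psi(x_0,S_0+Z_1)+d_1.$$

Add the points of $Z_1$ one at a time, in order of arrival. The event $\{|Z_1|\ge j\}$ is decided before the location of the $j$th arrival is revealed. Thus (16) applies conditionally to each addition, and

$$E\Psi(x_0,S_0+Z_1)\le E\Psi(x_0,S_0)+\frac3ME|Z_1|.$$

Stationarity and (9) now give

$$\bar d\ge Ef(x_1,S_1)-3/M.\tag{17}$$

Next we evaluate $f$ under the reference law, given $N=k$. The term $\Psi(x,S)$ has mean zero. In the $m$th summand of $\Psi(x,S+x)$, the point $x$ is one of $l=k+m+1$ independent uniform points. By exchangeability, (14) and (12), the mean of this summand is

$$\frac1lE\langle h_{U_l},X(U_l)\rangle\ge w_l-\frac2{\sqrt n}-\frac a{2M}.\tag{18}$$

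Uniformly over all $l\ge M$, we have $w_l\ge w_n(\sqrt{n/l}-o(1))$. Indeed, (13) gives this for $l\le Bn$. For $l>Bn$ it holds trivially with error $B^{-1/2}$, and $B$ is arbitrary.

Also $l\le k+2M$, $a/M\le\gamma w_n$, and $1/\sqrt n=o(w_n)$. Averaging (18) over $m$ and $N$, and applying Jensen's inequality, shows that the reference mean of $f$ is at least

$$w_n\Big(\sqrt{\frac n{\bar N+2M}}-\frac\gamma2-o(1)\Big).$$

The true mean differs from the reference mean by at most $2\delta\sup|f|\le C\gamma w_n$. Since $3/M=o(w_n)$, (17) becomes

$$\bar d\ge w_n\Big(\sqrt{\frac n{\bar N+2M}}-C\gamma-o(1)\Big).$$

On the other hand, (8), the minimality of $n^*$, and (13) give $\bar d<w_{n-1}=(1+o(1))w_n$. It follows that

$$\bar N/n\ge(1+C\gamma)^{-2}-2\gamma-o(1).$$

As $\bar N=\lambda T$, this proves the next theorem. The case $\delta=0$ follows because the classes increase with $\delta$.

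**Theorem 1** *There is an absolute constant $C$ such that, for every fixed $\delta\in[0,1)$,*

$$\liminf_{\rho\to1}\frac{\lambda T_\delta}{n^*}\ge1-C\delta^{1/3}.$$

### 3.2 A Bound When Only the Backlog Is Uniform

A weakly uniform policy may keep the server at exceptional places in the backlog, so the mean of $f$ is no longer known. We instead compare the backlog at two epochs. A short route between them can be almost covered by a thin set drawn from a small family. The demands served along the route then give one of the two backlogs an abnormal count in that set.

#### 3.2.1 Covering a Short Route

Let $K=2^J$ with $J\ge20$, let $0<v\le1$, and let $0<\zeta<1$. A *chain* is a sequence $y_0,\dots,y_K$ in $\mathcal A$ with $|y_i-y_{i-1}|\le v$. We construct families $\mathcal F_j$ of plane sets, for integers $J/4\le j\le J/2$, with three properties.

- **(a)** Each $F\in\mathcal F_j$ has area at most $C_\zeta K2^jv^2/\sqrt J$ and diameter at most $C_\zeta Kv$.
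- **(b)** $|\mathcal F_j|\le\exp\big(CK2^{-j}+C\log(J/v)\big)$.
- **(c)** For every chain, some $F\in\bigcup_j\mathcal F_j$ contains $y_i$ for all but at most $\zeta K$ of the indices $1\le i\le K$.

Given a chain, let $g_l:[0,K]\to\mathcal A$ interpolate it linearly between the multiples of $2^l$. For $0\le l<J$ and $0\le t<K/2^{l+1}$, define the midpoint displacements

$$\Delta_{l,t}=y_{(2t+1)2^l}-\tfrac12\big(y_{2t\cdot2^l}+y_{(2t+2)2^l}\big).$$

Define $e_l$ so that $2^le_l$ is the root mean square of $|\Delta_{l,t}|$ over $t$.

The derivative $g_l'$ is the average of $g_0'$ over dyadic intervals of length $2^l$. The functions $g_l'-g_{l+1}'$ are therefore orthogonal, and their mean squares are $e_l^2$. Hence $\sum_le_l^2\le v^2$, and

$$\sum_j\sum_l2^{-|l-j|}e_l^2\le3v^2.$$

There are at least $J/5$ integers $j$ in $[J/4,J/2]$. For one of them, consequently,

$$e_l\le2^{|l-j|/2}u\quad\text{for all }l,\qquad\text{where }u=4v/\sqrt J\le v.\tag{19}$$

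Fix this $j$ and put $r=2^ju$. On the $t$th interval of length $2^{l+1}$ we have $|g_l-g_{l+1}|\le|\Delta_{l,t}|$. So the root mean square of $|y_i-g_j(i)|$ over $1\le i\le K$ is at most

$$\sum_{l<j}2^le_l\le r\sum_{k\ge1}2^{-k/2}\le3r.$$

Round each vertex of $g_j$ to a nearest point of $r\mathbb Z^2$. Let $F$ be the set of points within distance $(1+3/\sqrt\zeta)r$ of the rounded polygon. Let $\mathcal F_j$ consist of all the sets so obtained with this value of $j$.

Chebyshev's inequality gives (c). The rounded polygon has length at most $Kv+2rK2^{-j}\le3Kv$, and $r\le Kv$. Thus $F$ has area at most $C_\zeta rKv$ and diameter at most $C_\zeta Kv$, which is (a).

To prove (b), note that the rounded polygon is determined by its endpoints and its own midpoint displacements at levels $l\ge j$. There are at most $(3+1/r)^4\le(J/v)^C$ choices of endpoints.

Each displacement has the form $rz_{l,t}/2$ with $z_{l,t}\in\mathbb Z^2$, and is within $2r$ of $\Delta_{l,t}$. By (19), the average of $|z_{l,t}|$ over $t$ is at most $4+2\cdot2^{3(l-j)/2}$. Concavity of the logarithm gives

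$$\sum_{l\ge j}\sum_t\log(1+|z_{l,t}|)\le\sum_{l\ge j}\frac K{2^{l+1}}\log\big(5+2\cdot2^{3(l-j)/2}\big)\le CK2^{-j}.$$

Give an array $(z_{l,t})$ the weight $\prod(1+|z_{l,t}|)^{-3}$. Every array that occurs has weight at least $\exp(-CK2^{-j})$. An array has fewer than $K2^{-j}$ entries, and $\sum_{z\in\mathbb Z^2}(1+|z|)^{-3}<\infty$. So the total weight of all arrays is at most $\exp(CK2^{-j})$. This proves (b).

#### 3.2.2 Comparing Two Backlogs

Consider a weakly $\delta$-uniform policy with $\delta<1$, and let $n\ge4\bar N/(1-\delta)$ be large. Choose $K=2^J$ with $n^{1/5}\le K<2n^{1/5}$, and put

$$L=\Big\lceil\frac4{1-\delta}\Big\rceil,\qquad\zeta=\frac1{12L},\qquad k=\Big\lfloor\frac K{2L}\Big\rfloor,\qquad v=\frac{\kappa J^{1/4}}{\sqrt n}.$$

The constant $\kappa>0$ will depend only on $\delta$. For large $n$ we have $k\ge4\zeta K$. Here $o(1)$ refers to $n\to\infty$, uniformly over policies.

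Call a set $S$ *regular* if $|S|\le n$ and

$$\big|\,|S\cap F|-|S|\operatorname{area}(F\cap\mathcal A)\,\big|\le\zeta K\quad\text{for all }F\in\textstyle\bigcup_j\mathcal F_j.\tag{20}$$

Take a uniform sample of at most $n$ points. By (a), its count in $F\in\mathcal F_j$ has mean at most $C_\zeta\kappa^2K2^j$. By (6), it violates (20) for this $F$ with probability at most

$$2\exp\Big(-\frac{\zeta^2}{2C_\zeta\kappa^2+\zeta2^{-j}}\,K2^{-j}\Big).$$

Since $K2^{-j}\ge\sqrt K$, property (b) gives $|\mathcal F_j|\le\exp(CK2^{-j})$ for large $n$. Also $2^{-j}\le K^{-1/4}\to0$. We may therefore fix $\kappa$ so small that the sample is regular with probability at least $1-2Je^{-\sqrt K}$ for large $n$.

Markov's inequality for $N_i$ and weak uniformity now give, for large $n$,

$$P(S_i\text{ is regular})\ge1-\frac{1-\delta}4-\delta-o(1)\ge\frac2L.$$

The number of regular sets among $S_0,S_k,\dots,S_{(L-1)k}$ is at most $L$ and has mean at least $2$. Therefore

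$$P(\text{at least two of these sets are regular})\ge1/L.\tag{21}$$

Consider three further events.

- $E_1$: $d_1+\dots+d_{Lk}\le Kv/2$. Since $Lk\le K/2$, this fails with probability at most $\bar d/v$.
- $E_2$: at most $K^2$ demands arrive between completions $0$ and $Lk$. By (9), this fails with probability at most $1/K$.
- $E_3$: none of the first $K^2$ arrivals after completion $0$ lies within $(C_\zeta+1)Kv$ of $x_0$, where $C_\zeta$ is the constant in (a). These locations are independent of $x_0$, so this fails with probability $O(K^4v^2)=o(1)$.

We claim that, for large $n$, these events cannot all occur together with the event in (21). Suppose that they do, and let $S_p$ and $S_q$ be regular, with $q-p\ge k$.

Cut the $i$th leg of the route into at most $1+d_i/v$ pieces of length at most $v$. By $E_1$ there are at most $K$ pieces in all. Repeating the final point if necessary, we obtain a chain that starts at $x_0$ and contains $x_1,\dots,x_{Lk}$ at distinct indices.

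Let $F$ be the set given by (c). It contains at least $k-\zeta K\ge3\zeta K$ of the demands served at completions $p+1,\dots,q$. It meets the chain, so by (a) it lies in the disc of $E_3$. By $E_2$ and $E_3$, no demand arrives in $F$ during this period. Hence

$$|S_p\cap F|-|S_q\cap F|\ge3\zeta K.$$

But $|N_p-N_q|\le K^2$, so (20) bounds the same difference by $2\zeta K+K^2\operatorname{area}(F)=2\zeta K+o(1)$. This contradiction proves the claim.

By (21), then, $1/L\le\bar d/v+o(1)$. We have shown that, for some $n_0(\delta)$,

$$\bar d\ge c_\delta\frac{(\log n)^{1/4}}{\sqrt n}\quad\text{whenever }n\ge\max\Big\{n_0(\delta),\frac{4\bar N}{1-\delta}\Big\}.\tag{22}$$

Finally, take $n=\big\lfloor c_\delta^2\lambda^2(1-\rho)^{-2}(\log\frac1{1-\rho})^{1/2}\big\rfloor$. For $\rho$ near one, $n\ge n_0(\delta)$ and $n>1/(1-\rho)$. The lower bound in (22) then exceeds $(1-\rho)/\lambda$, contrary to (8). So we must have $\bar N>(1-\delta)n/4$, which gives the following result.

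**Theorem 2** *For every $\delta\in[0,1)$ there is $c(\delta)>0$ such that, for all $\rho$ sufficiently close to one,*

$$T_\delta^{\rm weak}\ge c(\delta)\,\frac{\lambda\sqrt{\log\frac1{1-\rho}}}{(1-\rho)^2}.$$

*In particular, if a family of stable policies has $T=O((1-\rho)^{-2})$, then the total variation distance of its backlog from the reference law tends to one.*

## 4 Two Policies

### 4.1 The Transport Policy

Fix $\alpha>0$, and put $n=\lceil(1+\alpha)n^*\rceil$ and $m=\lceil n^{9/8}\rceil$. Implied constants in this subsection may depend on $\alpha$ and on the service time distribution. A *step* consists of a trip to a demand and its on-site service. We specify the order of service first and the timing of the steps afterwards.

#### 4.1.1 The Order of Service

Number the demands in order of arrival and divide them into consecutive blocks of $m$. Blocks are served in order. The *pool* at step $i$ consists of the unserved demands of the current block that have number at most $i+n-1$. At the $j$th step of a block, the pool has $\min(n,m-j+1)$ members.

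For each possible pool $P$, select measurably a coupling that attains $W(P)$. A server at $x$ draws its next demand $y\in P$ from the conditional law of this coupling given $x$.

The first step of a block is treated differently. There $x$ is replaced in the draw by a fresh uniform point, and the trip is padded with idle time to last exactly $\sqrt2$. We count this padding as travel.

Suppose $x$ and the members of $P$ are independent and uniform. Then $E|x-y|=w_{|P|}$, and $y$ is uniform on $P$ given $P$. So $y$ and the other members of $P$, listed in random order, are again independent and uniform. The next demand to enter the pool is independent of them. By induction, this property holds throughout the block. By (4), the mean travel time for a block is at most

$$\sqrt2+mw_n+\sum_{l\le n}w_l=(1+o(1))mw_n.$$

We add a safeguard against unusually long routes. If the travel time for a block exceeds $n^{3/4}$, the server abandons the rule above for the rest of that block. It serves the whole current pool along a shortest path, then the whole next pool, and so on.

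Any $n$ points of $\mathcal A$ can be visited in length $C\sqrt n$ by sweeping strips. The safeguard therefore adds at most $O(m/\sqrt n)=o(mw_n)$ to the travel. By Markov's inequality, it is used with probability $O(n^{-1/8}\sqrt{\log n})$.

Let $b_i$ be the travel time in step $i$, and let $D$ be the total for a block. The travel times of different blocks are i.i.d. vectors, independent of all arrival times and on-site service times. By (13), $w_n/w_{n^*}\to(1+\alpha)^{-1/2}$. Hence there is $\eta\in(0,\frac12)$, depending only on $\alpha$, such that for $\rho$ near one

$$D\le2n^{3/4},\qquad ED\le(1-2\eta)\,m\,\frac{1-\rho}\lambda.\tag{23}$$

#### 4.1.2 The Timing of Service

The number of waiting demands depends on past travel, and so could carry information about their locations. We mask this information with a small random reserve.

For each $i$, the arrival of demand $i+n-1$ places a token in a simulated $M/M/1$ queue with load $\theta=1-n^{-7/8}$. The departure of that token *authorizes* step $i$. The step begins as soon as it is authorized and step $i-1$ is complete. All members of its pool have arrived by then.

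Let $R$ be the number of tokens in the simulated queue, and $Q$ the number of authorized but unfinished steps. The number of demands in the system is

$$N=n-1+R+Q.\tag{24}$$

By Burke's theorem, $ER\le n^{7/8}$ and the authorizations are Poisson. The steps thus form a FCFS queue with Poisson arrivals and service times $s_i+b_i$, where $s_i$ is the on-site time. We take the position within a block to be uniform, so that the input is stationary and ergodic. Its load is less than one by (23).

Put $\beta=(1-\eta)(1-\rho)/\lambda$, and let $\tau_i$ be the time between authorizations $i$ and $i+1$. The stationary wait of a step is at most

$$\sup_{k\ge0}\sum_{j=1}^k(s_{-j}+\beta-\tau_{-j})+\sup_{k\ge0}\sum_{j=1}^k(b_{-j}-\beta).$$

The increments in the first sum are i.i.d. with mean $-\eta(1-\rho)/\lambda$. By (7), the first supremum has mean $O(1/(1-\rho))=O(\sqrt n)$.

A sum in the second supremum covers some complete blocks and at most two partial ones. The partial blocks contribute at most $4n^{3/4}$. By (7) and (23), the supremum over complete blocks has mean at most

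$$\frac{ED^2}{2(m\beta-ED)}\le\frac{n^{3/4}}\eta.$$

The mean time from authorization to completion is therefore $O(n^{3/4})$. Hence $EQ=O(n^{3/4})$, both in time average and at completions. The policy is stable, and (24) gives

$$\lambda T=n+O(n^{7/8}).\tag{25}$$

#### 4.1.3 Uniformity

At a completion epoch, form an infinite list $V=(V_0,V_1,\dots)$ of locations. It begins with the demand just served. Next come the remaining members of the pool, in random order. Last come all demands that have not entered the pool, including future ones, in order of arrival. The state is then $(V_0,\{V_1,\dots,V_N\})$.

Let $V'$ be the list that the same step would produce without the safeguard. By Section 4.1.1, $V'$ is an i.i.d. uniform sequence, and $P(V\ne V')=O(n^{-1/8}\sqrt{\log n})$.

Consider the filtration generated by the past authorizations, together with all locations, on-site times and routing randomizations. The latter variables are independent of the token queue. By Burke's theorem, $R(t)$ is geometric and independent of this filtration at each fixed time $t$. The same holds at finite stopping times, by approximating them from the right and using the right continuity of $R$.

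Completion epochs are stopping times of this filtration. So at a completion, $R$ is geometric and independent of $(V',Q)$.

Shifting $R$ by an integer $q\ge0$ changes its law by $1-\theta^q\le q(1-\theta)$ in total variation. By (24), the law of $(V',N)$ is therefore within $(1-\theta)EQ$ of the law of $(V',n-1+R)$, whose two components are independent. Changing the law of the second component back to that of $N$ costs at most the same amount. The distance of the state from the reference law is thus at most

$$P(V\ne V')+2(1-\theta)EQ=O\big(n^{-1/8}\sqrt{\log n}\big).$$

This tends to zero, and $\alpha$ in (25) was arbitrary. Letting $\alpha$ decrease to zero slowly enough and using Theorem 1, we obtain our main conclusion.

**Theorem 3** *As $\rho\to1$, there are $\delta(\rho)$-uniform transport policies with $\delta(\rho)\to0$ and $\lambda T/n^*\to1$. They are asymptotically optimal among all families of $\delta$-uniform policies with $\delta\to0$. For every fixed $\delta\in(0,1)$,*

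$$1-C\delta^{1/3}\le\liminf_{\rho\to1}\frac{\lambda T_\delta}{n^*}\le\limsup_{\rho\to1}\frac{\lambda T_\delta}{n^*}\le1.$$

*In particular, $T_\delta$ has order $\lambda(1-\rho)^{-2}\log\frac1{1-\rho}$ for every sufficiently small fixed $\delta>0$.*

### 4.2 The Sentinel Policy

We now turn to the conjecture that (1) holds for all stable policies. By Jensen's inequality, (1) implies

$$Ed^*\ge\frac1{2\sqrt{\bar N+1}},\tag{26}$$

whether or not the demand just served is counted in $N$.

Fix $\rho<1$ and a stable base policy, which exists by [5, Theorem 2]. Let $\bar N_0$ be its mean backlog. Divide $\mathcal A$ into $g^2$ equal squares. At the center of each, place a disc of radius $\epsilon/(2g)$, where $0<\epsilon<1$.

In each disc we keep one waiting demand, its *sentinel*, hidden from the base policy. An arrival outside the discs is passed to the base policy at once. An arrival inside a disc becomes the new sentinel, and the old sentinel is passed on in its place.

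A released sentinel is uniform in its disc and independent of all locations passed on earlier. So the base policy still receives a Poisson stream with independent uniform locations. The combined policy is stable, with $\bar N=g^2+\bar N_0$.

In steady state, demands leave each part of $\mathcal A$ at the rate at which they arrive there, so $x_i$ is uniform. Its mean distance to the center of its square is $c_3/g$, where

$$c_3=\big(\sqrt2+\log(1+\sqrt2)\big)/6\approx0.383.$$

A sentinel is always within $\epsilon/(2g)$ of that center. Thus $Ed^*\le(c_3+\epsilon/2)/g$. Taking $g$ large proves the last theorem.

**Theorem 4** *For every $\rho<1$ and $\epsilon>0$ there is a stable policy with*

$$Ed^*\le\frac{c_3+\epsilon}{\sqrt{\bar N+1}}.$$

*Since $c_3<1/2$, this contradicts (26) for small $\epsilon$. Hence (1) does not hold for all stable policies.*

This example concerns only the conjectured inequality (1). It does not contradict the bound on $T$ that was deduced from (1) in [5].

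## 5 Concluding Remarks

A server that belongs to a uniform sample has a demand at distance of order $1/\sqrt N$. It cannot keep making trips that short and also remain part of a uniform sample. In heavy traffic, the correct travel cost under that hypothesis is the matching distance, of order $\sqrt{\log N/N}$. Even when the server's position is unrestricted, a uniform backlog is incompatible with a system time of order $(1-\rho)^{-2}$.

Theorem 3 is stated in terms of $n^*$, so that it does not require a limiting constant for $w_n$. Exact first order asymptotics for planar matching are the subject of the recent preprints [3] and [12]. If $w_n\sim w\sqrt{\log n/n}$, then the optimal system time in Theorem 3 is asymptotic to $2w^2\lambda(1-\rho)^{-2}\log\frac1{1-\rho}$.

Two questions remain open. First, the transport policy has a vanishing error, and we do not know whether an exactly uniform policy can be stable for $\rho$ close to one. Second, for fixed $0<\delta<1$, Theorems 2 and 3 place $(1-\rho)^2T_\delta^{\rm weak}$ between the orders $(\log\frac1{1-\rho})^{1/2}$ and $\log\frac1{1-\rho}$. Closing this gap would show how much a server can gain by choosing its position within a uniform backlog.
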